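\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\popd}{{\mathscr{D}}}
\newcommand{\popa}{{\mathscr{A}}}
\newcommand{\popl}{{\mathscr{L}}}
\newcommand{\popx}{{\mathscr{X}}}
\newcommand{\popo}{{\mathscr{O}}}
\newcommand{\popm}{{\mathscr{M}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Mis-clustering Bound\\ for Regularized Spectral Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Regularized spectral clustering is a standard way to find communities in networks with uneven degrees. Qin and Rohe bounded its mis-clustering rate under the Degree-Corrected Stochastic Blockmodel. This paper gives a short, self-contained proof of their theorem that quotes only the inequalities of Markov and Weyl. One count of walks controls both the edges and the degrees. Because the algorithm normalizes the rows of the eigenvector matrix, the observed Laplacian never has to be shown close to its population version. The proof gives an explicit constant, needs neither side condition of the original theorem, and uses only the observed leverage scores.
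\end{abstract}
\maketitle

\section{Introduction}

In most observed networks, a few nodes have many neighbors and many nodes have few. Spectral clustering can fail on such networks, and Chaudhuri, Chung and Tsiatas \cite{CCT} and Amini et al.\ \cite{ACBL} showed that increasing the degrees before normalizing is an effective remedy. Qin and Rohe \cite[Theorem 4.4]{QR} bounded the error of the resulting k-means algorithm under the Degree-Corrected Stochastic Blockmodel (DC-SBM) of Karrer and Newman \cite{KN}.

Their proof first shows that the regularized Laplacian is close to its population version. Following Oliveira \cite{Ol} and Chung and Radcliffe \cite{CR}, this takes the matrix Bernstein inequality for the edges, a Chernoff bound for the degrees, and a comparison of two normalizations. A low rank approximation lemma and the Davis--Kahan theorem then pass to the eigenvectors. The shortest earlier route that we know replaces this last stage by Lemma 5.1 of Lei and Rinaldo \cite{LR}, itself derived from Davis--Kahan, and keeps the rest. The present proof is simpler in two ways.
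\begin{enumerate}
\item[(a)] One moment calculation replaces both concentration inequalities. It sorts the steps of a walk into those that use a new edge and those that use an old one. We take this form of the trace method \cite{FK} from Hsieh, Kothari and Mohanty \cite[Lemma 2.6]{HKM}, who used it on degree-regularized matrices in their proof of the hypergraph Moore bound. Here it is applied to centered Bernoulli edges, and a walker who never moves gives the bound on the degrees.
\item[(b)] The comparison of the two Laplacians is removed. We normalize the expected adjacency matrix by the \emph{observed} degrees. This matrix is random, but its row-normalized eigenvectors encode the true blocks exactly. Ke and Wang \cite[Section 2.1]{KW} point out that diagonal rescaling preserves the form of a degree-corrected model; we apply this fact with a scaling that depends on the data.
\end{enumerate}
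The remaining steps are known, and we prove them in full. The eigenspace estimate is the one in \cite[Lemma 5.1]{LR}, obtained here from the triangle inequality as in the low rank approximation argument of McSherry \cite{McS}. The k-means step is that of \cite{RCY,QR}.

\medskip
\textbf{Preliminaries:}
Let $A\in\{0,1\}^{N\times N}$ be the adjacency matrix of an undirected graph on $N\ge2$ nodes, and let $D$ be diagonal with $D_{ii}=\sum_jA_{ij}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\succeq$ for the positive semidefinite order. Row $i$ of a matrix $Y$ is $Y^i$, and $Y^*$ is the result of scaling each nonzero row of $Y$ to unit length. Weyl's inequality states that, for symmetric $H$ and $F$, the $j$th largest eigenvalues of $H+F$ and $H$ differ by at most $\|F\|$.

\section{The Algorithm: Regularized Spectral Clustering (RSC)}

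The inputs are $A$, the number of clusters $K$, and a regularizer $\tau\ge0$.
\begin{enumerate}
\item Set $D_\tau=D+\tau I$ and $L_\tau=D_\tau^{-1/2}AD_\tau^{-1/2}$, with the convention $0^{-1/2}=0$.
\item Let the columns of $X_\tau\in\R^{N\times K}$ be orthonormal eigenvectors for the $K$ largest eigenvalues of $L_\tau$.
\item Apply k-means to the rows of $X_\tau^*$. That is, choose $C\in\R^{N\times K}$ to minimize $\|X_\tau^*-C\|_F$ among matrices with at most $K$ distinct rows.
\end{enumerate}
The row $C^i$ is the centroid of node $i$, and nodes that share a centroid form a cluster.

\section{The Degree-Corrected Stochastic Blockmodel (DC-SBM)}

The nodes are split into $K$ nonempty blocks. The matrix $Z\in\{0,1\}^{N\times K}$ has $Z_{is}=1$ exactly when node $i$ lies in block $s$. Let $\Theta$ be an $N\times N$ diagonal matrix with positive diagonal, and let ${\bf B}$ be a $K\times K$ matrix with nonnegative entries. As in \cite{QR}, ${\bf B}$ is symmetric and positive definite. Under the DC-SBM, the entries $A_{ij}$ with $i\le j$ are independent Bernoulli variables and
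\[
\popa=\E A=\Theta Z{\bf B}Z^T\Theta .
\]

\subsection{Population Analysis}
Put
\[
\popd=\E D,\qquad \delta=\min_i\popd_{ii},\qquad \popd_\tau=\popd+\tau I,\qquad \popl_\tau=\popd_\tau^{-1/2}\popa\popd_\tau^{-1/2}.
\]
Here $\delta>0$, because the diagonal of $\popa$ is positive. The next lemma is all that we need from the model.

\begin{lemma}\label{lem:pop} (Every diagonal scaling gives the same directions) Let $T$ be a diagonal matrix with positive diagonal. Then $T\popa T$ is positive semidefinite of rank $K$. If the columns of $V$ are an orthonormal basis of its range, then $V^*=ZU$ for some orthogonal $U\in\R^{K\times K}$.
\end{lemma}

Taking $T=\popd_\tau^{-1/2}$ shows that $\popl_\tau$ has exactly $K$ nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_K>0$. Let $\popx_\tau\in\R^{N\times K}$ hold corresponding orthonormal eigenvectors. The rows of $\popx_\tau^*$ are then unit vectors, equal within a block and orthogonal between blocks. In particular, they are their own k-means centroids. We will use the lemma once more, with $T=D_\tau^{-1/2}$.

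\section{Regularized Spectral Clustering under the DC-SBM}

This section has three results. Theorem~\ref{thm:noise} bounds the noise and is the only probabilistic step. Theorem~\ref{thm:rows} turns that bound into one on the rows of $X_\tau^*$, and Theorem~\ref{thm:main} counts the mis-clustered nodes. All proofs are in the appendix.

The noise in the edges and the noise in the degrees are measured by
\[
W=\popd_\tau^{-1/2}(A-\popa)\popd_\tau^{-1/2},\qquad\qquad \Delta=\popd_\tau^{-1}(D-\popd).
\]

\begin{theorem}\label{thm:noise} (Concentration of the edges and degrees) Consider any random graph with independent edges and $\delta+\tau>0$. For $0<\epsilon<1$, set
\begin{equation}\label{eq:eta}
\eta=5\sqrt{\frac{\ln(N/\epsilon)}{\delta+\tau}}.
\end{equation}
If $\eta\le1$, then $\max\{\|W\|,\|\Delta\|\}\le\eta$ with probability at least $1-\epsilon$.
\end{theorem}

{\bf Remark:} Lu and Peng \cite{LP} bound $\|W\|$ more sharply, for $\tau=0$, by a finer count of walks that requires $\delta\gg\ln^4N$. The cruder count used here works down to $\delta+\tau$ of order $\ln N$, as the main theorem requires.

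\medskip
The next theorem weights the error at node $i$ by its observed leverage score $\|X_\tau^i\|^2$.

\begin{theorem}\label{thm:rows}
Under the DC-SBM, suppose that $\max\{\|W\|,\|\Delta\|\}\le\eta$ for some number $\eta\le1/9$. Then there is an orthogonal $U\in\R^{K\times K}$ such that
\[
\sum_{i=1}^N\|X_\tau^i\|^2\,\big\|[X_\tau^*]^i-Z^iU\big\|^2\le\frac{50K\eta^2}{\lambda_K^2}.
\]
\end{theorem}

We count errors as in \cite[Definition 4.3]{QR}, after aligning the population centroids with the data.

\begin{definition}\label{def:mis}
Let $\popo$ be an orthogonal matrix that minimizes $\|X_\tau^*-\popx_\tau^*\popo\|_F$, and put $Y=\popx_\tau^*\popo$. The set of mis-clustered nodes is
\[
\popm=\{i:\ \|C^i-Y^i\|>\|C^i-Y^j\|\text{ for some }j\}.
\]
\end{definition}

\begin{theorem}\label{thm:main} ({\bf Main Theorem})
Let $A$ be drawn from the DC-SBM with $K$ blocks, let $\tau\ge0$ and $0<\epsilon<1$, and put $\hat m=\min_i\|X_\tau^i\|$. With probability at least $1-\epsilon$,
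\begin{equation}\label{eq:main}
\frac{|\popm|}{N}\le10^4\,\frac{K\ln(N/\epsilon)}{N\hat m^2(\delta+\tau)\lambda_K^2},
\end{equation}
where the right side is infinite if $\hat m=0$.
\end{theorem}

{\bf Remark 1 (The original statement):}
Theorem 4.4 of \cite{QR} is \eqref{eq:main} with an unspecified constant and with $m=\min_i\min\{\|X_\tau^i\|,\|\popx_\tau^i\|\}$ in place of $\hat m$. It is stated for large $N$ and under two lower bounds on $\delta+\tau$. Since $m\le\hat m$, it follows from Theorem~\ref{thm:main}.

\medskip
{\bf Remark 2 (Self-loops):}
The identity $\E A=\Theta Z{\bf B}Z^T\Theta$, used here and in \cite{QR}, allows self-loops. If they are deleted from $A$ and the population matrices are left as they are, then $W$ and $\Delta$ each change by at most $1/(\delta+\tau)$ in norm. This is at most $\eta$ when $\eta\le1$. The proof of the main theorem then applies with $2\eta$ in place of $\eta$, which multiplies the constant by four.

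\section{Discussion}

The proof gives each modification of spectral clustering a single role. Regularization makes it costly for a walk to reuse an edge, since each reuse contributes a factor of at most $1/(\delta+\tau)$. Row normalization cancels every positive diagonal factor in the signal, and so it removes the random degrees together with the parameters $\Theta$. The degrees then need to be controlled only up to a constant factor. We have not tried to optimize the constant in \eqref{eq:main} or to remove the logarithm.

\appendix

\section{Proof for Section 3}

\subsection{Proof of Lemma \ref{lem:pop}}
\begin{proof}
The $K$ columns of $T\Theta Z$ are nonzero and have disjoint supports. Since ${\bf B}$ is positive definite, $T\popa T=(T\Theta Z){\bf B}(T\Theta Z)^T$ is positive semidefinite and its range is their span. Scaling these columns to unit length gives an orthonormal basis $V_0$ with $V_0^*=Z$. Any other orthonormal basis is $V=V_0U$ with $U$ orthogonal. As $U$ preserves row lengths, $V^*=ZU$.
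\end{proof}

\section{Proofs for Section 4}

\subsection{Proof of Theorem \ref{thm:noise}}
\begin{proof}
Write $\xi=A-\popa$, $d_u=\popd_{uu}+\tau$ and $d=\delta+\tau$. Let $q=\lceil\ln(N/\epsilon)\rceil$. Then $q\le2\ln(N/\epsilon)$, so $q/d\le2\eta^2/25<1$.

Fix a node $i$. Both $(W^{2q})_{ii}$ and $(\Delta^{2q})_{ii}$ have the form
\begin{equation}\label{eq:walk}
\sum_{j_1,\dots,j_{2q}}\ \prod_{t=1}^{2q}\frac{\xi_{u_tj_t}}{d_{u_t}},\qquad u_1=i.
\end{equation}
For $W$ the walker moves: $u_{t+1}=j_t$, and the sum is restricted to $j_{2q}=i$. For $\Delta$ the walker stays: $u_t=i$ for all $t$. In both cases $u_t$ is determined by $j_1,\dots,j_{t-1}$.

Call step $t$ \emph{new} if the unordered pair $\{u_t,j_t\}$ has not occurred at an earlier step, and \emph{old} otherwise. By independence, a term of \eqref{eq:walk} has mean zero if some pair occurs exactly once. So only terms with at most $q$ new steps contribute. Moreover, $|\E\xi_{uj}^r|\le\E\xi_{uj}^2\le\popa_{uj}$ for $r\ge2$. The mean of a term is therefore at most the product of the following weights:
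\[
\popa_{u_tj_t}/d_{u_t}\ \text{ for a new step},\qquad\qquad 1/d\ \text{ for an old step}.
\]

Fix which steps are new. There are at most $2^{2q-1}$ choices, because the first step always is. Now sum the weights over $j_{2q},j_{2q-1},\dots,j_1$, in that order. A new step contributes a factor of at most $\sum_j\popa_{u_tj}/d_{u_t}\le1$. An old step repeats one of at most $q$ pairs, each of which allows at most one value of $j_t$, so it contributes at most $q/d<1$. At least $q$ steps are old. Hence \eqref{eq:walk} has mean at most $2^{2q-1}(q/d)^q$, and summing over $i$ gives
\[
\E\big(\|W\|^{2q}+\|\Delta\|^{2q}\big)\le\E\tr\big(W^{2q}+\Delta^{2q}\big)\le N(4q/d)^q\le N(8\eta^2/25)^q.
\]
By Markov's inequality, $\max\{\|W\|,\|\Delta\|\}>\eta$ has probability at most $N(8/25)^q\le Ne^{-q}\le\epsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rows}}
\begin{proof}
Write $X=X_\tau$ and $R=(I+\Delta)^{-1/2}$. Since $D_\tau=\popd_\tau(I+\Delta)$,
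\[
L_\tau=H+F,\qquad\text{where}\quad H=D_\tau^{-1/2}\popa D_\tau^{-1/2}=R\popl_\tau R\quad\text{and}\quad F=RWR.
\]
The noise satisfies $\|F\|\le\eta/(1-\eta)$. By Lemma~\ref{lem:pop}, $H$ is positive semidefinite of rank $K$. Its nonzero eigenvalues are at least $\mu=\lambda_K/(1+\eta)$, because
\[
H^2=R\popl_\tau R^2\popl_\tau R\ \succeq\ (1+\eta)^{-1}R\popl_\tau^2R\ \succeq\ \mu H.
\]

Let $P=I-XX^T$. By Weyl's inequality, all eigenvalues of $L_\tau$ after the $K$th lie in $[-\|F\|,\|F\|]$. So $\|PH\|\le\|PL_\tau\|+\|PF\|\le2\|F\|$. A unit vector $v$ in the range of $H$ equals $Hw$ for some $w$ with $\|w\|\le1/\mu$, and therefore
\begin{equation}\label{eq:angle}
\|Pv\|\le\frac{2\|F\|}{\mu}\le\frac{1+\eta}{1-\eta}\cdot\frac{2\eta}{\lambda_K}\le\frac{5\eta}{2\lambda_K}.
\end{equation}

Choose an orthonormal basis $V$ of the range of $H$ for which $G=V^TX$ is symmetric and positive semidefinite. (Given any orthonormal basis $V_0$ and a singular value decomposition $V_0^TX=U_1\Sigma U_2^T$, take $V=V_0U_1U_2^T$.) The eigenvalues of $G$ lie in $[0,1]$. Applying \eqref{eq:angle} to the columns of $V$ gives
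\begin{equation}\label{eq:frob}
\|X-V\|_F^2=2\tr(I-G)\le2\tr(I-G^2)=2\|PV\|_F^2\le\frac{25K\eta^2}{2\lambda_K^2}.
\end{equation}

By Lemma~\ref{lem:pop}, $V^*=ZU$ with $U$ orthogonal. Finally, the rows $x=X^i$ and $y=V^i\ne0$ satisfy
\[
\|x\|\,\|x^*-y^*\|=\big\|(x-y)+(\|y\|-\|x\|)\,y^*\big\|\le2\|x-y\|.
\]
Square this, sum over $i$, and use \eqref{eq:frob}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
With $\eta$ as in \eqref{eq:eta}, the right side of \eqref{eq:main} equals $400K\eta^2/(N\hat m^2\lambda_K^2)$. We have $N\hat m^2\le\|X_\tau\|_F^2=K$. Also $\lambda_K\le1$, because $\popl_\tau$ is similar to the nonnegative matrix $\popd_\tau^{-1}\popa$, whose row sums are at most one. So if $\eta>1/9$, the right side exceeds one and there is nothing to prove.

Let $\eta\le1/9$. Work on the event of Theorem~\ref{thm:noise}, and assume $\hat m>0$. By Lemma~\ref{lem:pop}, the matrix $ZU$ of Theorem~\ref{thm:rows} equals $\popx_\tau^*$ times an orthogonal matrix. The minimality of $\popo$ gives
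\[
\|X_\tau^*-Y\|_F^2\le\|X_\tau^*-ZU\|_F^2\le\frac{50K\eta^2}{\hat m^2\lambda_K^2}.
\]
The matrix $Y$ has $K$ distinct rows, so $\|X_\tau^*-C\|_F\le\|X_\tau^*-Y\|_F$ and thus $\|C-Y\|_F\le2\|X_\tau^*-Y\|_F$. Distinct rows of $Y$ are $\sqrt2$ apart, so every $i\in\popm$ has $\|C^i-Y^i\|\ge1/\sqrt2$. It follows that
\[
|\popm|\le2\|C-Y\|_F^2\le8\|X_\tau^*-Y\|_F^2\le\frac{400K\eta^2}{\hat m^2\lambda_K^2}.
\]
Dividing by $N$ gives \eqref{eq:main}.
\end{proof}

\end{document}
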